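\documentclass[11pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\KL}{KL}

\title{The Value of Dynamic Quotation in Large Make-To-Order Systems with Risk-Averse Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare single and dynamic quotation in an observable M/M/1 Make-To-Order system, when the quoted contract may make the payment an arbitrary function of the realized delay. Customers share a linear waiting cost and a CARA coefficient $r$, and have private valuations with a smooth positive density on a bounded interval. The objective is profit or social benefit. We assume that the corresponding reward has negative curvature in demand and that capacity is scarce, and we let the capacity $\mu$ grow in proportion to the market. In such systems a fixed price is known to fall short of optimal dynamic pricing by order $\sqrt\mu$.

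We prove that, for fixed $r$, the best single contract falls short by only $\kappa r\log\mu+O(1)$, where both the constant $\kappa$ and a contract attaining this gap are explicit. We also find the order of the gap for all $r$ bounded away from zero. It is $r\log(2\mu/r^3)$ up to $r=\mu^{1/3}$, then $(r\mu)^{1/4}$ up to $r=\mu$, and $\sqrt\mu$ beyond. The improvement cannot be obtained through delay compensation. The best single contract whose payment never increases with the delay falls short by order $\sqrt\mu$, and so does the best dynamic lead-time policy with a fixed fee and at most full compensation.
\end{abstract}

\section{Introduction}
A Make-To-Order firm with scarce capacity needs a backlog that is long enough to keep it busy and short enough to keep delays acceptable. The standard way to maintain this balance is to revise the terms offered to new customers as the backlog changes. Firms often prefer to publish one set of terms for everybody. Such terms are easier to communicate, do not require real-time monitoring, and treat customers alike. It is therefore important to know how much this preference costs.

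\citet{BBI21} raise this question for risk-averse customers who observe the queue, pay an entrance fee, and are compensated for the delay beyond a quoted lead-time. They ask how much dynamic quotes add to the profit or the social benefit of a single quote, and how the answer depends on the customers' aversion to delay. For identical customers they characterize both optimal policies and find numerically that the difference is small. The literature on large systems with heterogeneous valuations points in the other direction. \citet{KR18} show that, with capacity $\mu$, variability costs order $\sqrt\mu$ under a static price and order $\mu^{1/3}$ under dynamic prices. By this measure almost all of the loss under a static price is avoidable.

In this paper we start from a feature of lead-time contracts that ordinary prices lack: the payment depends on the realized delay. Since the delay is a noisy measurement of the queue found on arrival, a single contract can charge different expected amounts in different states. The noise, however, is borne by the customer. A dynamic policy can control congestion through the fee and insure the customer through the compensation, whereas a single contract has to trade one of these goals against the other. We determine the cost of this trade-off in large systems.

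We consider an observable M/M/1 queue. Customers have a common waiting cost rate and a common coefficient $r$ of constant absolute risk aversion (CARA), and their valuations are private, with a smooth positive density on a bounded interval. The reward is strongly concave in demand, capacity is scarce, and the market is proportional to $\mu$, which is large. A contract is any payment schedule on the realized delay with finite expectations. Let $\Delta(\mu,r)$ be the difference in profit, or in social benefit, between the best dynamic policy and the best single contract.

We obtain three results for this model. First, for fixed $r$,
\[
\Delta(\mu,r)=\kappa r\log\mu+O(1),
\]
with an explicit constant $\kappa$ (Theorem \ref{thm:sharp}). Thus a provider who never looks at the queue can reduce the gap to the dynamic optimum from order $\sqrt\mu$ to order $\log\mu$, and no single contract can improve the coefficient of the logarithm. Second, we find the order of $\Delta(\mu,r)$ uniformly over all $r$ bounded away from zero (Theorem \ref{thm:regimes}). There are three regimes, separated at $r=\mu^{1/3}$ and $r=\mu$. Third, a single contract can beat the order $\sqrt\mu$ only by charging more for some longer delays. Lead-time quotes with a fixed fee and at most full compensation do not beat this order even when they are dynamic (Theorem \ref{thm:comp}). For fixed $r$ and large $\mu$, the shape of the contract therefore matters much more than the ability to revise it.

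Section \ref{sec:lit} discusses related work and Section \ref{sec:model} sets up the model. Sections \ref{sec:dyn} and \ref{sec:single} treat dynamic and single quotation. Section \ref{sec:risk} covers higher degrees of risk aversion, Section \ref{sec:comp} covers compensation policies, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Literature Review}\label{sec:lit}
The study of pricing in observable queues begins with \citet{Naor69}. It is surveyed by \citet{HH03} and \citet{Hassin16}, where charges on waiting appear among the classical ways to regulate risk-neutral customers. \citet{CF01} and \citet{AS06} analyze state-dependent prices, while \citet{CM08} and \citet{AO09} study dynamic lead-time quotation in large systems.

Payments that depend on the realized delay of risk-averse customers are studied by \citet{ABK13}. Their queue is unobservable, and full insurance is optimal when customer types can be distinguished. \citet{BBI19} consider lead-time quotes with compensation in an unobservable queue, and \citet{BBI21} in an observable one. We use the queue, the information structure and the utility function of the last paper. We add private valuations and allow general contracts.

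Regarding static versus dynamic prices, \citet{BES22} and \citet{BE26} prove constant-factor guarantees, for loss systems and for queues with an admission cutoff, respectively. The closest asymptotic results are those of \citet{KR18}. Besides the orders $\sqrt\mu$ and $\mu^{1/3}$, they show that two prices lose $O((\mu\log\mu)^{1/3})$ against the fluid bound. \citet{QV26} extend the $\mu^{1/3}$ lower bound to all stable state-dependent arrival rates and give a policy that matches it up to a constant factor. Their policy has stationary probabilities that grow quadratically near the empty state, a feature shared by our reference policy. In these papers the price is fixed on arrival and risk aversion plays no role. To identify a logarithmic gap we need a policy that is dynamically optimal up to an additive constant, and a bound on the cost of deviating from it.

The conflict between incentives and insurance is familiar from contract theory \citep{Holm79}. \citet{Mirr99} shows that severe penalties on rare outcomes can make this conflict disappear, so a lower bound over all contracts has to allow for such penalties. We use an information inequality in the spirit of \citet{CR51}, derived from the variational formula for relative entropy.

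\section{Model Description}\label{sec:model}
Orders are served First-Come-First-Served by one server, with exponential service times of rate $\mu$. Potential customers form a Poisson process of rate $\lambda=\rho\mu$, where $\rho>1$ is fixed. Each one observes the number $n$ of orders in the system and either joins or balks. The sojourn time of a customer who joins is $X_n\sim Gamma(n+1,\mu)$.

A \emph{contract} is a measurable function $\tau:(0,\infty)\to\mathbb R$ with $E|\tau(X_n)|<\infty$ for all $n$. A customer whose sojourn time is $t$ pays $\tau(t)$. The lead-time contract with fee $p$, quote $d$ and compensation rate $l$ is $\tau(t)=p-l(t-d)^+$. A \emph{dynamic policy} quotes a contract $\tau_n$ in state $n$, and a \emph{single contract} is a policy with $\tau_n=\tau$ for all $n$. The provider is committed to the service rate and the discipline.

A customer with valuation $R$ has net benefit $R-\tau_n(X_n)-cX_n$ from joining and zero from balking, where $c>0$. The utility of a net benefit $z$ is $(1-e^{-rz})/r$, with $r>0$. Let
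\[
m_n=E\big(\tau_n(X_n)+cX_n\big),\qquad
y_n=\frac1r\log E e^{r(\tau_n(X_n)+cX_n)},\qquad
\pi_n=y_n-m_n\in[0,\infty].
\]
These are the expected cost of joining, its certainty equivalent, and the risk premium. The customer joins if and only if $R\ge y_n$.

Valuations are i.i.d., with a density that is positive and twice continuously differentiable on its support $[R_0,R_1]\subset[0,\infty)$. Demand per unit of capacity is $\Lambda(y)=\rho P(R\ge y)$, and the inverse demand is $Y:[0,\rho]\to[R_0,R_1]$. Customers join in state $n$ at rate $\mu x_n$, where $x_n=\Lambda(y_n)$. We call the sequence $x$, and the policy, \emph{stable} if there is a probability vector $q$ with finite mean such that $q_{n+1}=x_nq_n$. Other policies have infinite average waiting cost and are excluded.

The objective $J$ is either the profit $\mu\sum_nq_nx_nE\tau_n(X_n)$, or the social benefit, which adds the customer surplus $\lambda\sum_nq_nE(R-y_n)^+$. We measure this surplus in money, through certainty equivalents, while \citet{BBI21} use expected utilities. The reward function is $\Phi(x)=xY(x)$ for profit and $\Phi(x)=\int_0^xY(z)\,dz$ for social benefit. Throughout the paper we assume that
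\begin{equation}\label{eq:ass}
\Phi''<0\ \text{ on }[0,\rho],\qquad \Phi'(1)>0 .
\end{equation}
The second condition says that capacity is scarce. Both hold automatically for social benefit. We write
\begin{gather*}
\bar y=Y(1),\qquad \sigma=-Y'(1),\qquad b=\Phi'(1),\qquad \gamma=-\Phi''(1),\\
\sigma_0=\min|Y'|,\qquad \gamma_0=\min|\Phi''| .
\end{gather*}

Let $J^*$ and $J_c^*$ be the suprema of $J$ over dynamic policies and over single contracts. The value of dynamic quotation is
\[
\Delta(\mu,r)=J^*-J_c^* .
\]
All results are for $\mu\ge\mu_0$. Unless stated otherwise, $\mu_0$, the generic positive constant $C$, and the constants implied by $O(\cdot)$ and $\asymp$ depend only on $\rho$, $c$, the valuation distribution and the objective. In particular they do not depend on $r$ or on the policy.

Both risk aversion and private valuations are needed for the question to be of interest. Since $E(\mu X_n)^k$ is a polynomial of degree $k$ in $n$, a polynomial contract can produce any finite list $m_0,\dots,m_N$. With risk-neutral customers it thus reproduces any dynamic prices that have a finite balking threshold. If instead customers are risk-averse but identical, a lead-time contract with $d=0$, $l\uparrow c$ and a suitable fee enforces any threshold and extracts the whole surplus in the limit.

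We now separate the cost of congestion from the cost of risk. Let $g(x)=\Phi(1)+b(x-1)-\Phi(x)$, so that $g(x)\ge\gamma_0(x-1)^2/2$, and define
\[
\ell(x)=\mu\sum_nq_ng(x_n)+\mu bq_0+c\sum_nnq_n,\qquad K=\mu\sum_nq_{n+1}\pi_n,
\]
with $0\cdot\infty=0$. The three terms of $\ell$ are the costs of varying demand, of idleness and of waiting. Let $\ell^*$ be the infimum of $\ell$ over stable sequences in $[0,\rho]$.

\begin{lemma}\label{lem:decomp}
We have $J^*=\mu\Phi(1)-\ell^*$. Every stable policy satisfies
\[
J^*-J\ge\ell(x)-\ell^*+K,
\]
with equality if $y_n\ge R_0$ for all $n$.
\end{lemma}

In particular, $J^*$ does not depend on $r$. It is the optimal value of the classical dynamic pricing problem with risk-neutral customers.

\section{Dynamic Quotation}\label{sec:dyn}
In this section we construct a policy that is optimal up to an additive constant, and we show that every good policy is close to it. Let $a_1\approx-2.338$ be the largest zero of the Airy function $\Ai$, and set
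\[
L=\Big(\frac{2\gamma\mu}{c}\Big)^{1/3},\qquad A=\frac{\mu}{L^3}=\frac{c}{2\gamma},\qquad T=L^{5/4}.
\]
For $0<z\le T$ define
\[
u(z)=L\,\frac{\Ai(a_1+z/L)}{\Ai'(a_1)},\qquad v(z)=\frac{u'(z)}{u(z)} .
\]
For $z>T$ put $v(z)=v(T)$ and $u(z)=u(T)e^{v(T)(z-T)}$. The \emph{reference policy} has joining rates and stationary probabilities
\[
\hat x_n=\frac{u(n+1+s_0)^2}{u(n+s_0)^2},\qquad \hat q_n=\frac{u(n+s_0)^2}{\sum_{j\ge0}u(j+s_0)^2},
\]
where $s_0$ is a large constant, fixed in the proof of Proposition \ref{prop:stab}. We measure the distance of a stable sequence $x$ from $\hat x$ by
\[
D=\mu\sum_nq_n(x_n-\hat x_n)^2 .
\]
The next lemma shows that this distance controls the stationary distribution.

\begin{lemma}\label{lem:w}
Let $x$ be stable and $w_n=\sqrt{q_n/\hat q_n}$. Then
\[
\sum_n\big(\sqrt{q_n}-\sqrt{\hat q_n}\big)^2\le\frac{CD}{L},\qquad (w_n-1)^2\le\frac{CD}{n+s_0}\quad\text{for }n\le3L .
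\]
\end{lemma}

\begin{proposition}\label{prop:stab}
We have $\ell(\hat x)\le\ell^*+C$ and $\ell^*=|a_1|(2\gamma c^2\mu)^{1/3}+O(\log\mu)$. Every stable $x$ satisfies
\begin{equation}\label{eq:stab}
\frac{\gamma_0}{4}D-C\ \le\ \ell(x)-\ell^*\ \le\ C\Big(1+D+\mu q_0+\sum_nq_n(n/L)^{12}\Big).
\end{equation}
\end{proposition}

The order $\mu^{1/3}$ of $\ell^*$ is due to \citet{KR18} and \citet{QV26}. The part that we need in addition is \eqref{eq:stab}, whose error terms do not grow with $\mu$.

\section{Single Quotation}\label{sec:single}
We now determine $\Delta(\mu,r)$ up to $O(1+r)$ for $r\le\mu^{1/3}$. The relevant constant is
\[
\kappa=\frac{c\,\sigma^2}{3\gamma}=\frac{c\,Y'(1)^2}{3|\Phi''(1)|},\qquad\text{so that}\qquad 3\kappa=2A\sigma^2 .
\]

\subsection{The limits of a single contract}
A single contract can raise the cost of joining from one state to another only by exposing customers to risk. The following lemma quantifies this without any assumption on the form of the contract.

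\begin{lemma}\label{lem:info}
For every single contract and every $r>0$:
\begin{itemize}
\item[(i.)] For $n\ge0$ and $0<t<1$,
\[
\pi_n\ge t(m_{n+1}-m_n)-\frac{t^2}{2(1-t)r(n+1)} .
\]
\item[(ii.)] For $0\le n<j$,
\[
\sum_{i=n}^{j-1}\pi_i\ge\frac{r(n+1)}{9(j-n)}\big((m_j-y_n)^+\big)^2 .
\]
\end{itemize}
\end{lemma}

A contract must therefore either pay for risk or depart from the reference policy, and the second option is costly by \eqref{eq:stab}.

\begin{proposition}\label{prop:lower}
If $0<r\le\mu^{1/3}$, every stable single contract satisfies
\[
J^*-J\ge\kappa r\log\frac{\mu}{(1+r)^3}-C(1+r).
\]
\end{proposition}

\subsection{A nearly optimal contract}
The contract that we propose refunds the waiting cost, estimates the queue length by $\mu t$, and charges approximately the reference price for this estimate:
\begin{equation}\label{eq:contract}
\tau(t)=\bar y-ct-2\sigma\Big(v(\mu t+s)+\frac1{\mu t+s}-\frac1{\mu t+s^2}\Big),\qquad s=M\sqrt{1+r}.
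\end{equation}
Here $M$ is a sufficiently large constant. The last two terms deepen the discount for very short delays. They move the queue away from the states in which the estimate is least reliable.

\begin{proposition}\label{prop:upper}
If $0<r\le\mu^{1/3}$, contract \eqref{eq:contract} is stable and satisfies
\[
J^*-J\le\kappa r\log\frac{\mu}{(1+r)^3}+C(1+r).
\]
\end{proposition}

Propositions \ref{prop:lower} and \ref{prop:upper} together give our first main result.

\begin{theorem}\label{thm:sharp}
Under the assumptions of Section \ref{sec:model}, for either objective, $\mu\ge\mu_0$ and $0<r\le\mu^{1/3}$,
\[
\Big|\Delta(\mu,r)-\kappa r\log\frac{\mu}{(1+r)^3}\Big|\le C(1+r).
\]
Contract \eqref{eq:contract} is within $C(1+r)$ of $J_c^*$. In particular, for fixed $r$, $\Delta(\mu,r)=\kappa r\log\mu+O(1)$ as $\mu\to\infty$.
\end{theorem}

The logarithm has a simple informal explanation. For $1\ll n\ll L$ the reference policy fights idleness with a discount of about $2\sigma/n$, and it admits about $An^2$ customers per unit time in state $n$. When the discount is computed from the realized delay, its variance is about $4\sigma^2/n^3$, so each of these customers requires a premium of $2r\sigma^2/n^3$. State $n$ thus costs $3\kappa r/n$, and these costs add up over $1+r\ll n\ll L$. For example, with valuations uniform on $[0,1]$, $\kappa=c/(3\rho)$ for social benefit, and $\kappa=c/(6\rho)$ for profit when $\rho>2$.

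\section{Effects of Risk Aversion}\label{sec:risk}
When $r$ is much larger than $\mu^{1/3}$, imitating the reference policy is too expensive, and we need a lower bound that does not refer to it. The next lemma shows that any policy with a small loss must raise the cost of joining across a range of frequently visited states.

\begin{lemma}\label{lem:climb}
There is a constant $\delta_0>0$ with the following property. Suppose that a stable policy, single or dynamic, has $W=\ell(x)+K\le\delta_0\sqrt\mu$, and let $V=\lceil2W/c\rceil$. Then there are states $n<V$ and $j\in(n,n+8V]$ such that
\[
m_j-y_n\ge\frac{\sigma_0}{4\sqrt{(n+1)V}},\qquad q_i\ge\frac1{8V}\quad\text{for }n<i\le j .
\]
\end{lemma}

For a single contract, Lemmas \ref{lem:info} and \ref{lem:climb} give $K\ge\mu r/(CW^3)$ whenever $W\le\delta_0\sqrt\mu$. This suggests the order $(r\mu)^{1/4}$, which is attained by a simpler contract than \eqref{eq:contract}.

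\begin{proposition}\label{prop:middle}
Let $M$ be a sufficiently large constant and $\mu^{1/3}\le r\le\mu/(4M^4)$. With $s=M\sqrt{1+r}$ and $N=\lceil(r\mu)^{1/4}\rceil$, the single contract
\[
\tau(t)=\bar y+\frac{6\sigma}{N}-ct-\frac{4\sigma}{\mu t+s}
\]
is stable and satisfies $J^*-J\le C(r\mu)^{1/4}$.
\end{proposition}

These bounds determine the order of the value of dynamic quotation.

\begin{theorem}\label{thm:regimes}
Under the assumptions of Section \ref{sec:model}, fix $r_0>0$. For either objective, uniformly in $\mu\ge\mu_0$ and $r\ge r_0$,
\[
\Delta(\mu,r)\asymp
\begin{cases}
r\log(2\mu/r^3), & r\le\mu^{1/3},\\
(r\mu)^{1/4}, & \mu^{1/3}\le r\le\mu,\\
\sqrt\mu, & r\ge\mu,
\end{cases}
\]
where the constants may also depend on $r_0$.
\end{theorem}

For $r\ll\mu^{1/3}$ the gap is negligible compared with the unavoidable loss $\ell^*$. For $\mu^{1/3}\ll r\ll\mu$ it dominates that loss but is still $o(\sqrt\mu)$. The second transition occurs at the same order as the threshold $r=\mu/c$ of \citet{BBI21}, beyond which nobody joins without compensation. Large values of $r$ arise naturally: after a change of units, multiplying both $\mu$ and $r$ by a factor is the same as multiplying all valuations by it.

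Contract \eqref{eq:contract} also keeps its profit guarantee when the provider knows only an upper bound on risk aversion.

\begin{proposition}\label{prop:robust}
Consider the profit objective and $0<r\le\mu^{1/3}$. Suppose that each customer has a private, twice continuously differentiable utility function of the net benefit, with positive derivative and absolute risk aversion everywhere in $[0,r]$. Customer types are i.i.d., and the utility may be correlated with the valuation. Then $J^*$ is unchanged and Proposition \ref{prop:upper} remains valid.
\end{proposition}

\section{Delay Compensation Policies}\label{sec:comp}
Finally, we return to contracts that only compensate for delay.

\begin{theorem}\label{thm:comp}
Under the assumptions of Section \ref{sec:model}, consider either of the following classes:
\begin{itemize}
\item[(i.)] single contracts that are nonincreasing in the sojourn time;
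\item[(ii.)] dynamic lead-time policies $\tau_n(t)=p-l(t-d_n)^+$, with $p\in\mathbb R$, $0\le l\le c$ and $d_n\in[0,\infty]$.
\end{itemize}
For either objective, the infimum of $J^*-J$ over the class is $\asymp\sqrt\mu$, uniformly in $r>0$ and $\mu\ge\mu_0$. In both classes this order is attained by the single quote $d=0$ with $l=c$ and $p=Y(1-\mu^{-1/2})$.
\end{theorem}

Single and dynamic lead-time quotes thus have gaps of the same order. For fixed $r$ and large $\mu$, contract \eqref{eq:contract} outperforms both by order $\sqrt\mu$.

\section{Conclusions}\label{sec:concl}
In the systems that we study, the advantage of dynamic quotation over a single delay-dependent contract comes from the customers' aversion to risk. For a fixed risk aversion coefficient this advantage is logarithmic in the capacity, with an explicit constant. It reaches the order of the advantage over a fixed price only when the coefficient is comparable to the capacity. To obtain the smaller gap, the provider has to charge less for fast deliveries than for some slower ones, and so must be able to commit not to slow down the service.

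Several questions remain open. Our results are asymptotic and do not measure the gap in small systems. In the two upper regimes of Theorem \ref{thm:regimes} we determine the order but not the constant. It would also be interesting to treat general service times, private waiting costs, and static menus of contracts through which customers could reveal the queue length that they observe.

\section*{Appendix A}
This appendix contains the proofs for Sections \ref{sec:model} and \ref{sec:dyn}.

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
When $x_n>0$ we have $E\tau_n(X_n)=y_n-\pi_n-c(n+1)/\mu$. Since $q_nx_n=q_{n+1}$, the profit equals $\mu\sum q_nx_ny_n-c\sum nq_n-K$. Moreover $x_ny_n\le x_nY(x_n)$, with equality if $y_n\ge R_0$, and $x_ny_n+\rho E(R-y_n)^+=\int_0^{x_n}Y$. From $\sum q_nx_n=1-q_0$ we get $\sum q_n\Phi(x_n)=\Phi(1)-bq_0-\sum q_ng(x_n)$. Therefore $J\le\mu\Phi(1)-\ell(x)-K$, with equality under the stated condition. The dynamic policy $\tau_n(t)=Y(x_n)-ct$ implements any stable $x$ with $K=0$ and $y_n\ge R_0$, which gives the formula for $J^*$.
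\end{proof}

We use the following standard facts \citep[Chapter 9]{NIST}. The function $\Ai$ satisfies $\Ai''(t)=t\Ai(t)$, is positive on $(a_1,\infty)$, and has negative derivative on $[0,\infty)$. Also $\int_{a_1}^\infty\Ai^2=\Ai'(a_1)^2$. Its zeros $a_1>a_2>\cdots$ are real with $|a_j|\asymp j^{2/3}$, and its Hadamard product gives $(\log\Ai)''(t)=-\sum_j(t-a_j)^{-2}$. Hence, for $0<z\le T$ and with left derivatives at $T$,
\begin{equation}\label{eq:riccati}
v'(z)+v(z)^2=\frac{z-|a_1|L}{L^3},\qquad v'(z)=-\sum_{j\ge1}\big(z+(a_1-a_j)L\big)^{-2}.
\end{equation}
Since $u(0)=u''(0)=0$ and $u'(0)=1$, we have $v(z)-1/z\to0$ as $z\downarrow0$. It follows that on $(0,T]$
\begin{equation}\label{eq:v}
0\le\frac1z-v\le\frac{Cz}{L^2},\qquad 0\le-v'\le\frac1{z^2}+\frac{C}{L^2},\qquad |v''|\le\frac2{z^3}+\frac{C}{L^3},
\end{equation}
and $u(z)=z\,e^{O(z^2/L^2)}$. Dominated convergence in \eqref{eq:riccati} gives $L^2v'(T)\to0$ as $\mu\to\infty$. With $\varepsilon(z)=1/z+z/L^2$, which is at least $2/L$, we have $|v^{(k)}(z)|\le C\varepsilon(z)^{k+1}$ for $k=0,1,2$ and all $z\ne T$. Finally, since $a_1+3>0$, there is an absolute constant $\beta>0$ such that $v(z)\le-\beta/L$ for $z\ge3L$.

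Take $s_0\ge2$ with $e^{2/(s_0-1)}\le\min(\rho,2)$, and $\mu$ so large that $s_0^3\le L^2$. Until $s_0$ is fixed, the constants $C$ do not depend on it. We define $\hat x_{-1}$ by the same formula as $\hat x_n$. The sequence $\hat x_n$, $n\ge-1$, is nonincreasing and lies in $[1/2,\min(\rho,2)]$. The function $u$ is unimodal with $u(z)\le CLe^{-\beta z/L}$, so comparison with the integral gives $\sum_ju(j+s_0)^2=L^3+O(L^2)$. Therefore
\begin{equation}\label{eq:ref}
\begin{gathered}
\mu\hat q_n=A\,u(n+s_0)^2\big(1+O(1/L)\big),\qquad \hat q_n\le CL^{-1}e^{-2\beta n/L},\\
\hat x_n=1+2v(n+s_0)+O\big(\varepsilon(n+s_0)^2\big).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Since $\hat x_n\ge1/2$,
\begin{equation}\label{eq:dir}
\sum_n\hat q_{n+1}(w_{n+1}-w_n)^2=\sum_nq_n\big(\sqrt{x_n}-\sqrt{\hat x_n}\big)^2\le2D/\mu .
\end{equation}
Let $N=\lceil3L\rceil$ and $f_n=\sqrt{q_n}-w_N\sqrt{\hat q_n}$, which is square summable. For $n\le N$ we have $\mu\hat q_n\asymp(n+s_0)^2$. Hence \eqref{eq:dir} and the Cauchy--Schwarz inequality give
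\[
(w_n-w_N)^2\le\frac{CD}{n+s_0}\quad(n\le N),\qquad \sum_{n\le N}f_n^2\le\frac{CDL^2}{\mu}\le\frac{CD}{L}.
\]
For $n\ge N$ we have $f_{n+1}=\sqrt{\hat x_n}f_n+\sqrt{\hat q_{n+1}}(w_{n+1}-w_n)$, with $\sqrt{\hat x_n}\le e^{-\beta/L}$ and $f_N=0$. The triangle inequality yields $(1-e^{-\beta/L})(\sum_{n\ge N}f_n^2)^{1/2}\le(2D/\mu)^{1/2}$. Thus $\|f\|_2^2\le CD/L$. Both $\sqrt q$ and $\sqrt{\hat q}$ are unit vectors, so $|w_N-1|\le\|f\|_2$. The two claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Let $\theta_n=g'(\hat x_n)$ for $n\ge-1$, and define
\begin{align*}
G_n&=g(x_n)-g(\hat x_n)-\theta_n(x_n-\hat x_n),\\
h_n&=\mu\big(g(\hat x_n)-\theta_n(\hat x_n-1)+\theta_{n-1}-\theta_n\big)+c(n+s_0-|a_1|L).
\end{align*}
Then $\gamma_0D/2\le\mu\sum q_nG_n\le CD$. The balance equations imply $\sum q_nx_n\theta_n=\sum q_n\theta_{n-1}-q_0\theta_{-1}$. Consequently, for every stable $x$,
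\begin{equation}\label{eq:id}
\ell(x)=c(|a_1|L-s_0)+\mu\sum_nq_nG_n+\sum_nq_nh_n+\mu(b-\theta_{-1})q_0 .
\end{equation}

We first estimate $h_n$. Let $z=n+s_0$. If $z\le T-1$, Taylor expansion gives
\[
g(\hat x_n)-\theta_n(\hat x_n-1)=-2\gamma v(z)^2+O(\varepsilon(z)^3),\qquad
\theta_{n-1}-\theta_n=-2\gamma v'(z)+O(\varepsilon(z)^3).
\]
Since $2\gamma\mu=cL^3$, the main terms cancel by \eqref{eq:riccati}, and $|h_n|\le C\mu\varepsilon(z)^3$. If $z>T-1$, then $\theta_{n-1}\ge\theta_n$ and $\hat x_n=1+2v(T)+O(\varepsilon(T)^2)$. Using \eqref{eq:riccati} at $T$,
\[
h_n\ge c(z-T)+cL^3v'(T)-C\mu\varepsilon(T)^3 .
\]
In this range we also have $|h_n|\le C(\mu+n)\le C(n/L)^{12}$. Since $\mu\varepsilon(T)^3=O(L^{3/4})$, we conclude that
\begin{equation}\label{eq:h}
\begin{gathered}
|h_n|\le C\mu(n+s_0)^{-3}\quad(n\le L),\qquad |h_n|\le C(n/L)^{12}\quad(n>L),\\
\sup_{n>L}\,(-h_n)^+=o(L)\quad\text{as }\mu\to\infty.
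\end{gathered}
\end{equation}

We next subtract \eqref{eq:id} for $\hat x$ from \eqref{eq:id} for $x$. By Lemma \ref{lem:w} and \eqref{eq:h},
\begin{equation}\label{eq:bulk}
\sum_{n\le L}|q_n-\hat q_n||h_n|\le C\sum_{n\le L}\frac{|w_n^2-1|}{n+s_0}\le C\Big(\sqrt{\frac D{s_0}}+\frac D{s_0}\Big)\le C\Big(1+\frac D{s_0}\Big).
\end{equation}
Also $\sum_{n>L}\hat q_n|h_n|\le C$ by \eqref{eq:ref}. Using $q_n\le2\hat q_n+2(\sqrt{q_n}-\sqrt{\hat q_n})^2$ and Lemma \ref{lem:w},
\[
\sum_{n>L}(q_n-\hat q_n)h_n\ge-C-\frac{CD}{L}\sup_{n>L}\,(-h_n)^+ .
\]
Now fix $s_0$ so large that $|\theta_{-1}|\le b$ and the last coefficient of $D$ in \eqref{eq:bulk} is at most $\gamma_0/8$. Then take $\mu_0$ so large that the coefficient of $D$ in the preceding display is also at most $\gamma_0/8$. Since $\mu\hat q_0\le Cs_0^2$, we obtain $\ell(x)-\ell(\hat x)\ge\gamma_0D/4-C$.

This proves $\ell^*\le\ell(\hat x)\le\ell^*+C$ and the left inequality in \eqref{eq:stab}. The right inequality follows from \eqref{eq:id}--\eqref{eq:bulk}. Finally, \eqref{eq:id} for $\hat x$ and \eqref{eq:h} give $\ell(\hat x)=c|a_1|L+O(\log L)$.
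\end{proof}

With $s_0$ fixed, we record a consequence of \eqref{eq:v}, \eqref{eq:ref} and Lemma \ref{lem:w}. Let $\eta_n=\sqrt{(1+D)/n}+n/L$. For $1\le n\le L$ and $k\in\{n,n+1\}$,
\begin{equation}\label{eq:profile}
\sqrt{\mu q_k/A}=n\big(1+O(\eta_n)\big),\qquad \hat x_n=1+\frac2n+O\Big(\frac1{n^2}+\frac1L\Big).
\end{equation}

\section*{Appendix B}
In this appendix $Z_n=\mu X_n\sim Gamma(n+1,1)$, and $P_n$ denotes its law. For a single contract we write the total cost as $\tau(t)+ct=\psi(\mu t)$.

\subsection*{B.1. Lower bounds}

\begin{proof}[Proof of Lemma \ref{lem:info}]
By the variational inequality for relative entropy \citep[Chapter 4]{BLM13}, any law $Q$ under which $\psi$ is integrable satisfies
\begin{equation}\label{eq:gibbs}
E_Q\psi\le y_n+\KL(Q\|P_n)/r .
\end{equation}

$(i.)$ Take $Q=(1-t)P_n+tP_{n+1}$. Its density with respect to $P_n$ is $1+a$, where $a=t(z/(n+1)-1)\ge-t$. Under $P_n$, $a$ has mean zero and variance $t^2/(n+1)$. Since $(1+a)\log(1+a)\le a+a^2/(2(1-t))$ for $a\ge-t$, the claim follows from \eqref{eq:gibbs}.

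$(ii.)$ Let $\Pi=\sum_{i=n}^{j-1}\pi_i$, which we may assume finite, and $I=(j-n)/(r(n+1))$. We show that
\begin{equation}\label{eq:chain}
m_j-y_n\le\Pi/t+2tI\qquad\text{for all }t\in(0,1/2]\cup\{1,2,\dots\}.
\end{equation}
For $t\le1/2$, sum $(i.)$ over the states $n,\dots,j-1$ and use $m_n\le y_n$.

Let $t$ be a positive integer. For $k>i$,
\[
\KL(P_k\|P_i)=\log\Gamma(i+1)-\log\Gamma(k+1)+(k-i)(\log\Gamma)'(k+1)\le\frac{(k-i)^2}{i+1},
\]
because $(\log\Gamma)''(z)\le2/z$ for $z\ge1$. Split $n+1,\dots,j-1$ into consecutive blocks of $t$ states, discarding a final incomplete block, and choose in each block a state with the smallest premium. Together with the endpoints, these states form a sequence $n=i_0<i_1<\dots<i_{k+1}=j$, where $k\ge0$. Its gaps are at most $2t$, and $\pi_{i_1}+\dots+\pi_{i_k}\le\Pi/t$. By \eqref{eq:gibbs},
\[
m_{i_{a+1}}\le y_{i_a}+\frac{2t(i_{a+1}-i_a)}{r(n+1)},\qquad a=0,\dots,k .
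\]
Summing, with $y_{i_a}=m_{i_a}+\pi_{i_a}$ for $a\ge1$, gives \eqref{eq:chain}.

If $\Pi=0$, let $t\downarrow0$. Otherwise the interval $[\frac12\sqrt{\Pi/I},\sqrt{\Pi/I}]$ contains a value of $t$ allowed in \eqref{eq:chain}. In both cases $m_j-y_n\le3\sqrt{\Pi I}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We first show that
\begin{equation}\label{eq:K}
K\ge3\kappa r\log\frac{L}{1+r+D}-Cr .
\end{equation}
Let $n_1=\lceil M_1(1+r+D)\rceil$ and $n_2=\lfloor L/M_1\rfloor$, where $M_1$ is a large constant. Inequality \eqref{eq:K} is immediate if $n_2<8n_1$. Since $r\le CL$, it is also immediate if $K>L^2$. We assume that neither holds.

On $[n_1,n_2]$ we have $\eta_n\le2/\sqrt{M_1}$ and $\sum\eta_n/n\le C$. By \eqref{eq:profile} there is a constant $C_0$ such that, for large $M_1$,
\[
\min(\mu q_n,\mu q_{n+1})\ge\omega_n:=An^2(1-C_0\eta_n)\ge An^2/2,\qquad n_1\le n\le n_2 .
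\]
Let $\zeta_n=|x_n-\hat x_n|$. Summing over this range,
\begin{equation}\label{eq:zeta}
\sum n^2\zeta_n^2\le\frac{2D}{A}\le\frac{2n_1}{AM_1},\qquad \sum n^2\pi_n\le\frac{2L^2}{A},\qquad \sum\zeta_n\le C,
\end{equation}
where the last bound follows from the first by Cauchy--Schwarz. In particular $|x_n-1|\le C/M_1$, with $C$ independent of $M_1$. We fix $M_1\ge8\sigma$ so large that also $0<x_n<\rho$ in this range. Then $y_n=Y(x_n)$, and \eqref{eq:profile} gives
\begin{equation}\label{eq:y}
\bar y-y_n=\frac{2\sigma}{n}+O\Big(\zeta_n+\frac1{n^2}+\frac1L\Big).
\end{equation}

By averaging in \eqref{eq:zeta}, there are $i\in[n_1,2n_1]$ and $j\in[n_2/2,n_2]$ with $i\zeta_i+j\zeta_j+j\pi_j\le C$. Summation by parts gives
\[
\sum_{n=i}^{j-1}n(m_{n+1}-m_n)=(j-1)(m_j-\bar y)+(i-1)(\bar y-m_i)+\sum_{n=i}^{j-1}(\bar y-m_n).
\]
Use $m_j=y_j-\pi_j$ in the first term and $m_n\le y_n$ in the others. By \eqref{eq:zeta} and \eqref{eq:y}, the right side is at least $2\sigma\log(j/i)-C$.

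Now apply Lemma \ref{lem:info}$(i.)$ with $t=2r\sigma An/\omega_n$, which is at most $4r\sigma/n\le1/2$. This yields
\[
\omega_n\pi_n\ge2r\sigma A\,n(m_{n+1}-m_n)-\frac{2r\sigma^2A}{n}\Big(1+C\eta_n+\frac{Cr}{n}\Big).
\]
Summing over $i\le n<j$ and using $r\le n_1$, we get $K\ge2A\sigma^2r\log(j/i)-Cr$. Since $j/i\ge n_2/(4n_1)$ and $2A\sigma^2=3\kappa$, this proves \eqref{eq:K}.

By Lemma \ref{lem:decomp}, \eqref{eq:stab} and \eqref{eq:K},
\[
J^*-J\ge3\kappa r\log\frac L{1+r}+\frac{\gamma_0}4D-3\kappa r\log\Big(1+\frac D{1+r}\Big)-C(1+r).
\]
The third term has absolute value at most $3\kappa\sqrt{rD}\le\gamma_0D/4+Cr$. Since $L^3=\mu/A$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:climb}]
We have $W\ge\ell^*\ge1$, so $V\le CW$. By Markov's inequality $\sum_{i<V}q_i\ge1/2$, hence $q_k\ge1/(2V)$ for some $k<V$. For small $\delta_0$ we have $q_0\le W/(b\mu)<1/(4V)$. Let $k'$ be the last state before $k$ with $q_{k'}<1/(4V)$. Then
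\[
\sum_{i=k'}^{k-1}(x_i-1)\ge\log\frac{q_k}{q_{k'}}>\frac12\ge\sum_{i<V}\frac1{4\sqrt{(i+1)V}} .
\]
Thus some $n\in[k',k)$ has $x_n-1\ge1/(4\sqrt{(n+1)V})$. For this state $q_{n+1}\ge1/(4V)$ and
\[
y_n\le Y(x_n)\le\bar y-\frac{\sigma_0}{4\sqrt{(n+1)V}} .
\]

Let $j\le\infty$ be the first state after $n$ with $m_j\ge\bar y$. Suppose that $n<i<j$ and $x_i<1$. Then $y_i\ge Y(x_i)\ge\bar y+\sigma_0(1-x_i)$ and $m_i<\bar y$, so $\pi_i\ge\sigma_0(1-x_i)$. Hence
\[
g(x_i)+x_i\pi_i\ge\min(\gamma_0/2,\sigma_0)(1-x_i).
\]
Multiplying by $\mu q_i$ and summing, we find that for small $\delta_0$
\[
\sum_{n<i<j}(q_i-q_{i+1})^+\le\frac{CW}{\mu}\le\frac1{8V}.
\]
Therefore $q_i\ge1/(8V)$ for all states $n<i\le j$. Since $q$ is a probability vector, $j-n\le8V$.
\end{proof}

\subsection*{B.2. Upper bounds}
Both of our contracts are covered by the following lemma.

\begin{lemma}\label{lem:smooth}
Let $N$ be an integer, $1\le s\le N$, and let $\varphi:[0,\infty)\to\mathbb R$ be bounded, Lipschitz and nonincreasing, with $\varphi(N)\le-1/N$. Suppose that $\varphi$ is twice continuously differentiable on $[0,2N+2]$ with
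\[
|\varphi^{(k)}(z)|\le B(z+s)^{-k-1},\qquad k=0,1,2,
\]
and that $|\varphi'|\le B/N^2$ almost everywhere on $[N,\infty)$. There are constants $M_0$ and $C$, which may also depend on $B$, such that if $s\ge M_0\sqrt{1+r}$, the contract $\tau(t)=\bar y-ct-2\sigma\varphi(\mu t)$ is stable, has $y_n\ge R_0$ for all $n$, and satisfies the following.
\begin{itemize}
\item[(i.)] Let $z_n=n+1-\frac12(n+1)^{3/4}$ and let $\alpha_n$ be the Lipschitz constant of $2\sigma\varphi$ on $[z_n,\infty)$. Then $r\alpha_n\le1/2$ and
\[
\pi_n\le\frac{r(n+1)\alpha_n^2}{2(1-r\alpha_n)}+\frac{C(n+1)}{s^2}e^{-\sqrt{n+1}/8}\le\frac{Cs^2(n+1)}{(\min(n,N)+s)^4}.
\]
\item[(ii.)] The error $|x_n-1-2\varphi(n)|$ is at most $C((n+s)^{-2}+s^2(n+s)^{-3})$ for $n\le N$, and at most $C(n/N)^2(N^{-3/2}+s^2N^{-3})$ for $n\ge N$.
\item[(iii.)] Let $U>0$ satisfy $U'/U=\varphi$. Then $q_n\le CU(n)^2/\sum_{j\le N}U(j)^2$ for $n\le N$, and $x_n\le1-1/N$ for $n\ge N$.
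\end{itemize}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $M_0$. The function $\psi=\bar y-2\sigma\varphi$ is nondecreasing, and $\psi\ge\bar y-2\sigma B/s\ge R_0$ for large $M_0$. Its Lipschitz constant on $[0,\infty)$ is at most $C/s^2$.

$(i.)$ Since $z_n\ge(n+1)/2$, we have $\alpha_n\le C(\min(n,N)+s)^{-2}$, so $r\alpha_n\le1/2$ for large $M_0$. Let $\tilde\psi(z)=\psi(\max(z,z_n))\ge\psi(z)$ and
\[
F_1=\tilde\psi(Z_n)-E\tilde\psi(Z_n),\qquad F_2=\alpha_n(Z_n-n-1)-F_1 .
\]
Both are centered nondecreasing functions of $Z_n$. By Chebyshev's association inequality and Jensen's inequality, $Ee^{r(F_1+F_2)}\ge Ee^{rF_1}Ee^{rF_2}\ge Ee^{rF_1}$. Hence
\[
y_n-E\tilde\psi(Z_n)\le\frac{n+1}{r}\big(-\log(1-r\alpha_n)-r\alpha_n\big)\le\frac{r(n+1)\alpha_n^2}{2(1-r\alpha_n)} .
\]
Moreover $E\tilde\psi(Z_n)-m_n\le Cs^{-2}(n+1)P(Z_n<z_n)$, and the Chernoff bound gives $P(Z_n<z_n)\le e^{-\sqrt{n+1}/8}$. This proves the first inequality. The second follows from $r\le s^2$ and $n+s\le s(n+1)$.

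$(ii.)$ Let $n\le N$ and expand $\varphi(Z_n)$ to first order around $EZ_n=n+1$. On the event $(n+1)/2\le Z_n\le2(n+1)$ the remainder is at most $C(Z_n-n-1)^2(n+s)^{-3}$ in absolute value. The complementary event contributes at most $Cs^{-2}e^{-n/C}$ to its expectation. Hence $|m_n-\psi(n)|\le C(n+s)^{-2}$. For $n\ge N$, the Lipschitz bound on $[n/2,\infty)$ and the same tail estimate give $|m_n-\psi(n)|\le C\sqrt n/N^2$, and we also have $|\varphi(n)|\le Cn/N^2$.

The function $\Lambda$ is Lipschitz, and $\Lambda(y)=1-(y-\bar y)/\sigma+O((y-\bar y)^2)$ on $\mathbb R$. Thus
\[
|x_n-1-2\varphi(n)|\le C\big(\varphi(n)^2+|m_n-\psi(n)|+\pi_n\big),
\]
which gives both bounds.

$(iii.)$ For $n\ge N$ we have $y_n\ge m_n\ge m_N\ge\bar y+2\sigma/N-C/N^2$. Since $N\ge M_0$, it follows that $x_n\le1-1/N$ for large $M_0$, and the contract is stable. For $n\le N$, part $(ii.)$ gives $|x_n-1|\le C/s\le1/2$ and
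\[
\log x_n=2\int_n^{n+1}\varphi(z)\,dz+O\big((n+s)^{-2}+s^2(n+s)^{-3}\big).
\]
The errors have a bounded sum, so $q_n/q_0\asymp U(n)^2/U(0)^2$ for $n\le N$. The bound on $q_n$ follows from $\sum_{j\le N}q_j\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $S=s^2$, $N=\lceil\max(3,2/\beta)L\rceil$ and
\[
\varphi(z)=v(z+s)+\frac1{z+s}-\frac1{z+S},\qquad U(z)=u(z+s)\frac{z+s}{z+S}.
\]
For any fixed $M\ge1$ and large $\mu$ we have $s\le L$ and $2N+2+s<T$. Also $\varphi(N)\le-\beta/L+1/N\le-1/N$. By \eqref{eq:v}, the hypotheses of Lemma \ref{lem:smooth} hold with a constant $B$ that does not depend on $M$. Fix $M\ge\max(M_0,s_0)$. Then $S\asymp1+r$ and $S\le CL$. Since $u(z+s)\asymp z+s$ for $z\le N$, Lemma \ref{lem:smooth}$(iii.)$ gives
\begin{equation}\label{eq:q}
\mu q_n\le C\frac{(n+s)^4}{(n+S)^2}\quad(n\le N),\qquad q_n\le\frac CLe^{-n/N}\quad(n\ge0).
\end{equation}

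We first bound $\ell(x)-\ell^*$. For $n\le N$, \eqref{eq:v} gives $|v(n+s)-v(n+s_0)|\le Cs/((n+1)(n+s))$. Each of $s/(n+s)$, $1/(n+1)$ and $S/(n+s)^2$ is at most $S/(n+S)$. Hence \eqref{eq:ref} and Lemma \ref{lem:smooth}$(ii.)$ imply
\[
|x_n-\hat x_n|\le\frac{CS}{(n+1)(n+S)},\qquad n\le N .
\]
For $n\ge N$ we have $|\varphi(n)-v(n+s_0)|\le CS/L^2$, so $|x_n-\hat x_n|\le C(n/N)^2(L^{-3/2}+S/L^2)$. Using \eqref{eq:q} and $(n+s)^4\le8(n^4+S^2)$,
\[
D\le C\sum_{n\ge0}\frac{S^2(n^4+S^2)}{(n+1)^2(n+S)^4}+C\Big(1+\frac{S^2}{L}\Big)\le CS .
\]
By \eqref{eq:q}, $\mu q_0$ and $\sum q_n(n/L)^{12}$ are bounded. Thus \eqref{eq:stab} gives $\ell(x)-\ell^*\le CS$.

We next bound $K$. By \eqref{eq:q}, $q_{n+1}\le\rho q_n$ and Lemma \ref{lem:smooth}$(i.)$, the states $n\le\min(S,L)$ contribute at most $C\sum_{n\le S}(n+s)/S\le CS$. The states $n>L$ contribute at most $C\mu SL^{-4}\sum nq_n\le CS$.

Let $S<n\le L$. By \eqref{eq:v}, $|\varphi'(z)|\le z^{-2}+2Sz^{-3}+CL^{-2}$ almost everywhere, so
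\[
\alpha_n\le\frac{2\sigma}{n^2}\Big(1+C\Big(n^{-1/4}+\frac Sn+\frac nL\Big)\Big).
\]
In particular $r\alpha_n\le CS/n$. The first bound of Lemma \ref{lem:smooth}$(i.)$, together with \eqref{eq:profile} and $D\le CS$, now gives
\[
\mu q_{n+1}\pi_n\le\frac{2A\sigma^2r}{n}\Big(1+C\Big(n^{-1/4}+\sqrt{\frac Sn}+\frac nL\Big)\Big)+Cn^3e^{-\sqrt n/8}.
\]
Summing over all three ranges, $K\le3\kappa r(\log(L/S))^++CS$. Since $1+r\le CL$, we have $(\log(L/S))^+\le\log(L/(1+r))+C$. The equality case of Lemma \ref{lem:decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:middle}]
The upper bound on $r$ ensures that $s\le N$. For large $M$, Lemma \ref{lem:smooth} applies to $\varphi(z)=2/(z+s)-3/N$, with $B=17$ and $U(z)=(z+s)^2e^{-3z/N}$. It gives
\begin{align*}
q_n&\le C(n+s)^4/N^5, & |x_n-1|&\le C/(n+s), & \pi_n&\le Cs^2/(n+s)^3 && (n\le N),\\
q_n&\le Ce^{-n/N}/N, & |x_n-1|&\le Cn^2/N^3, & \pi_n&\le Cs^2n/N^4 && (n\ge N).
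\end{align*}
Since $g(x)\le C(x-1)^2$, we obtain
\[
J^*-J\le\ell(x)+K\le C\Big(\frac\mu{N^2}+\frac{\mu s^4}{N^5}+N+\frac{\mu s^2}{N^3}\Big).
\]
Each term is $O(N)$, because $\mu\le N^3$, $s\le N$ and $\mu s^2\le CN^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:robust}]
Define $m_n$ and $y_n$ as before, using the coefficient $r$. By Jensen's inequality a customer with $R<m_n$ balks. A utility with everywhere smaller absolute risk aversion has a smaller risk premium for every lottery \citep{Pratt64}, so a customer with $R\ge y_n$ joins. Thus the joining rate is $x_n=\Lambda(y_n')$ for some $y_n'\in[m_n,y_n]$.

For profit, Lemma \ref{lem:decomp} holds with $y_n'$ and $\pi_n'=y_n'-m_n\in[0,\pi_n]$ in place of $y_n$ and $\pi_n$. The dynamic contracts in its proof are riskless, so $J^*$ is unchanged. The bounds of Lemma \ref{lem:smooth}$(i.)$ hold for $\pi_n'$. The remaining parts of that lemma and the proof of Proposition \ref{prop:upper} use only these bounds and the nonnegativity of the premium.
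\end{proof}

\subsection*{B.3. Proofs of Theorems \ref{thm:regimes} and \ref{thm:comp}}
The contract $\tau(t)=Y(1-\mu^{-1/2})-ct$ has $K=0$ and $x_n=1-\mu^{-1/2}$ for all $n$. Hence $q_0=\mu^{-1/2}$ and $\sum nq_n\le\sqrt\mu$. For every $r>0$ it therefore satisfies
\begin{equation}\label{eq:full}
J^*-J\le\ell(x)\le C\sqrt\mu .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:regimes}]
Since $1+r\asymp r$ for $r\ge r_0$, the upper bounds follow from Propositions \ref{prop:upper} and \ref{prop:middle} and from \eqref{eq:full}.

For the lower bounds, take a stable single contract with $K<\infty$. Let $W=\ell(x)+K$ and $G=W-\ell^*$. Then $J^*-J\ge G\ge K$ and $W\le G+C\mu^{1/3}$. If $W>\delta_0\sqrt\mu$, then $G\ge\sqrt\mu/C$. Otherwise, take $n$ and $j$ from Lemma \ref{lem:climb}. By Lemma \ref{lem:info}$(ii.)$,
\[
K\ge\frac\mu{8V}\sum_{i=n}^{j-1}\pi_i\ge\frac{\mu}{8V}\cdot\frac{r(n+1)}{72V}\cdot\frac{\sigma_0^2}{16(n+1)V}\ge\frac{\mu r}{CW^3}.
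\]
Thus $G(G^3+\mu)\ge\mu r/C$. Combining the two cases,
\begin{equation}\label{eq:min}
\Delta(\mu,r)\ge C^{-1}\min\big(r,(r\mu)^{1/4},\sqrt\mu\big).
\end{equation}
This is the required bound for $r\ge\mu^{1/3}$. For $r_0\le r\le\mu^{1/3}$, use Proposition \ref{prop:lower} when $\mu/r^3$ exceeds a sufficiently large constant, and \eqref{eq:min} otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
The contract in \eqref{eq:full} belongs to both classes, which gives the upper bound. For the lower bound, note that in both classes
\[
m_j-m_n\le c(j+1)/\mu\qquad\text{for }n<j .
\]
In class $(i.)$ this holds because $E\tau(X_j)\le E\tau(X_n)$. In class $(ii.)$ it holds because $p\le\tau_k(t)+ct\le p+ct$ for all $k$ and $t$.

Take a stable policy in either class and let $W=\ell(x)+K$. If $W\le\delta_0\sqrt\mu$, Lemma \ref{lem:climb} gives states with $n+1\le V$, $j+1\le9V$ and
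\[
\frac{\sigma_0}{4V}\le m_j-y_n\le m_j-m_n\le\frac{9cV}{\mu}.
\]
Since $V\le CW$, we have $W\ge\sqrt\mu/C$ in all cases. By Lemma \ref{lem:decomp} and Proposition \ref{prop:stab}, $J^*-J\ge W-C\mu^{1/3}\ge\sqrt\mu/C$ for large $\mu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Af\`eche et~al.(2013)]{ABK13}
Af\`eche, P., Baron, O., and Kerner, Y. (2013). Pricing time-sensitive services based on realized performance. \emph{Manufacturing \& Service Operations Management}, 15(3):492--506.

\bibitem[Ata and Olsen(2009)]{AO09}
Ata, B. and Olsen, T.~L. (2009). Near-optimal dynamic lead-time quotation and scheduling under convex-concave customer delay costs. \emph{Operations Research}, 57(3):753--768.

\bibitem[Ata and Shneorson(2006)]{AS06}
Ata, B. and Shneorson, S. (2006). Dynamic control of an M/M/1 service system with adjustable arrival and service rates. \emph{Management Science}, 52(11):1778--1791.

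\bibitem[Benioudakis et~al.(2019)]{BBI19}
Benioudakis, M., Burnetas, A., and Ioannou, G. (2019). Lead-time quotations in unobservable make-to-order systems with strategic customers: Risk aversion, load control and profit maximization. arXiv:1911.02341.

\bibitem[Benioudakis et~al.(2021)]{BBI21}
Benioudakis, M., Burnetas, A., and Ioannou, G. (2021). Single vs dynamic lead-time quotations in make-to-order systems with delay-averse customers. arXiv:2101.03610.

\bibitem[Bergquist and Elmachtoub(2026)]{BE26}
Bergquist, J. and Elmachtoub, A.~N. (2026). Static pricing guarantees for queueing systems. \emph{Stochastic Systems}, 16(1):1--21.

\bibitem[Besbes et~al.(2022)]{BES22}
Besbes, O., Elmachtoub, A.~N., and Sun, Y. (2022). Static pricing: Universal guarantees for reusable resources. \emph{Operations Research}, 70(2):1143--1152.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

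\bibitem[\c{C}elik and Maglaras(2008)]{CM08}
\c{C}elik, S. and Maglaras, C. (2008). Dynamic pricing and lead-time quotation for a multiclass make-to-order queue. \emph{Management Science}, 54(6):1132--1146.

\bibitem[Chapman and Robbins(1951)]{CR51}
Chapman, D.~G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics}, 22(4):581--586.

\bibitem[Chen and Frank(2001)]{CF01}
Chen, H. and Frank, M.~Z. (2001). State dependent pricing with a queue. \emph{IIE Transactions}, 33(10):847--860.

\bibitem[Hassin(2016)]{Hassin16}
Hassin, R. (2016). \emph{Rational Queueing}. CRC Press.

\bibitem[Hassin and Haviv(2003)]{HH03}
Hassin, R. and Haviv, M. (2003). \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer.

\bibitem[Holmstr\"om(1979)]{Holm79}
Holmstr\"om, B. (1979). Moral hazard and observability. \emph{Bell Journal of Economics}, 10(1):74--91.

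\bibitem[Kim and Randhawa(2018)]{KR18}
Kim, J. and Randhawa, R.~S. (2018). The value of dynamic pricing in large queueing systems. \emph{Operations Research}, 66(2):409--425.

\bibitem[Mirrlees(1999)]{Mirr99}
Mirrlees, J.~A. (1999). The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies}, 66(1):3--21.

\bibitem[Naor(1969)]{Naor69}
Naor, P. (1969). The regulation of queue size by levying tolls. \emph{Econometrica}, 37(1):15--24.

\bibitem[Olver et~al.(2010)]{NIST}
Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., and Clark, C.~W., editors (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Pratt(1964)]{Pratt64}
Pratt, J.~W. (1964). Risk aversion in the small and in the large. \emph{Econometrica}, 32(1--2):122--136.

\bibitem[Qu and Varma(2026)]{QV26}
Qu, T. and Varma, S.~M. (2026). Efficiency--reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.

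\end{thebibliography}
\end{document}
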